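# Optimal Guarantees for Predicting Ground-State Properties from Guiding States without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guiding state at distance $\delta$ from a ground state gives every observable to accuracy $O(\delta)$. Existing guarantees for doing better rely on a spectral gap. We show that no gap is needed when the observable enters the Hamiltonian with a random coefficient, as is common in learning over Hamiltonian families. For every short-range lattice Hamiltonian, and every guiding state with fidelity a fixed margin above $1/2$, an explicit circuit acting within distance $R$ of the observable reduces the mean error to $O(\delta/\sqrt R+e^{-cR})$. The bound is independent of the system size and covers gapless, degenerate and frustrated systems. We prove that the rate $\delta/\sqrt R$ is optimal among all predictors of range $R$, however they are trained. For guiding states of any fidelity $F\le 1/2$, we show that the total Hamiltonian evolution time needed for mean error $\epsilon$ is $\tilde\Theta(F^{-1/2}\epsilon^{-2})$, again with no gap.

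## Introduction

Many tasks in many-body physics ask for a local ground-state property across a family of Hamiltonians with couplings drawn from a distribution. Classical learning algorithms provably solve this problem inside a gapped phase [1, 2]. Many systems of interest, including disordered magnets and systems near a phase transition, have no useful lower bound on their gap.

Nguyen and Kieferová [3] proposed using a different resource, a *guiding state* within distance $\delta$ of the ground state. They apply a shallow trainable circuit to it, measure a local observable, and bound the training and generalization errors through a tangent kernel. Their motivating question is whether shallow local circuits can obtain guarantees from guiding states, as quantum phase estimation does. However, measuring the guiding state directly already gives error at most $2\delta$. Phase estimation is valuable because it reaches errors far below that of its input. The model of [3] cannot do so in general, as Proposition 1 below shows.

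The guarantees we know of for going below $\delta$ depend on the gap $\Delta$. Filtering algorithms act on the entire system for a time that grows as $1/\Delta$ [4, 5, 6]. Chen and King [7] read an observable to accuracy $\epsilon$ from an exact gapped ground state in time $\tilde O(1/(\Delta\epsilon))$, using a patch of radius $\tilde O(1/\Delta)$. Wada and Yoshioka [8] determine how that time trades off against the number of copies. Zhang, Wu and Yuan [9] estimate the energy classically from a constant-depth guiding state of fidelity at least $1/2$, at a cost that again grows with $1/\Delta$. Gap-free quantum algorithms are known for the energy [10, 11], and their depth can shrink as the guide improves [12]. For other observables the dependence on the gap is unavoidable in the worst case [7]. This leaves the following question.

> *For typical members of a Hamiltonian family, can a local circuit remove the error of a guiding state without any spectral gap?*

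We show that it can, and we determine the optimal rate. Apart from locality, we assume only that the coefficient of the observable in the Hamiltonian has a bounded probability density. This is a smoothed analysis in the sense of [13]. Theorem 1 shows that a circuit of range $R$ divides the guiding error by $\sqrt R$. Theorem 2 shows that no predictor of that range does better. Theorem 3 treats arbitrarily small overlap, where global operations are required, and determines the evolution time up to logarithms.

Several ingredients come from earlier work. The circuit is a version of the protective measurement of Aharonov and Vaidman [14], followed by a median of batches [15]. As in [8], several copies contribute to one phase. The usual analysis of protective measurement needs a gap, and the gapless adiabatic theorem [16] gives no rate in general. We instead use concavity of the ground energy in a random coupling, a standard tool for disordered systems [17, 18]. The new step is to turn concavity into a bound on the measurement dynamics that holds on a whole low-energy subspace, uniformly in the system size. The lower bound uses a spin chain with weakly attached ends, of the kind studied in [19], inside a new construction.

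## Results

### Local Prediction with Guiding States

Consider $n$ qubits on a finite subset of $\mathbb Z^D$, with Hamiltonian

$$
H(x)=H_0+xO,\qquad H_0=\sum_X h_X,\qquad \sup_i\sum_{X\ni i}\|h_X\|\,e^{\mu\,\mathrm{diam}X}\le J. \tag{1}
$$

Each $h_X$ acts on at most $k$ qubits. The observable $O$ has $\|O\|\le1$ and acts on at most $k$ qubits within distance $r_0$ of the origin. The constants $D,k,\mu,J,r_0$ are fixed.

The pair $(H_0,x)$ is random, with $|x|\le J$. We assume that **given $H_0$, the coefficient $x$ has a density bounded by $\beta$**. The couplings in $H_0$ may be fixed or random. We make no assumption on the spectrum.

Let $E(x)$ be the ground energy. The target is $y(x)=\mathrm{Tr}[O\rho(x)]$, where $\rho(x)$ is a ground state. For almost every $x$, all ground states give the same value $E'(x)$. The error of a prediction $\hat y$ is

$$
\mathrm{Err}=\mathbb E\,|\hat y-y(x)|,
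$$

averaged over the instance and the measurement outcomes.

Write $B_R$ for the ball of radius $R\ge r_0$ around the origin, and $H_R$ for the sum of the terms of $H(x)$ supported in it. Let $P_\eta$ project onto energies at most $E(x)+\eta$.

**Definition 1.** A state $\rho_0$ is a *$(\delta,\eta)$-guide at range $R$* if it has the same marginal on $B_R$ as some state $\sigma$ with $\mathrm{Tr}[P_\eta\sigma]\ge1-\delta^2$.

A pure state within trace distance $\delta$ of a pure ground state is a $(\delta,0)$-guide at every range. So is a mixed state within trace distance $\delta^2$. By Uhlmann's theorem, it also suffices that the marginals on $B_R$ have fidelity $1-\delta^2$. The global overlap may therefore be exponentially small in $n$. An oracle supplies copies of a guide, which it may choose adversarially for each instance.

**Definition 2.** A predictor has *range $R$* if its output distribution depends on the instance only through $x$, the terms of $H_R$, and the marginal of $\rho_0$ on $B_R$.

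Such a predictor may use unlimited copies and computation. It may be tailored to the distribution and the oracle, so any amount of training is allowed. On a chain, a local measurement after the alternating layered ansatz of [3], with $L$ layers of $m$-qubit blocks, has range $O(Lm)$.

Our predictor couples a small pointer register weakly to $O$ while the ball evolves under its own Hamiltonian. Let $v$ be the velocity in the Lieb–Robinson bound (4), and set

$$
T=\frac Rv,\qquad b=\max\Big\{1,\Big\lfloor\frac1{4\delta^2}\Big\rfloor\Big\},\qquad \lambda=\sqrt{\frac{\eta+1/(bT)}{\beta}}. \tag{2}
$$

Let $Q$ be the largest power of two with $Q-1\le b\lambda T/2$.

**Algorithm 1.** If $\beta\lambda\ge1$, return $0$. Otherwise perform the following round an odd number $r$ of times, and return the median of the results.

1. Prepare the pointer in the state $Q^{-1/2}\sum_{p=0}^{Q-1}|p\rangle$.
2. For each of $b$ fresh copies of $\rho_0$, apply to the pointer and that copy the unitary
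$$\sum_p|p\rangle\langle p|\otimes e^{-iT(H_R+u_pO)},\qquad u_p=\frac p{bT}.$$
3. Measure the pointer in the basis $Q^{-1/2}\sum_pe^{-ip\varphi}|p\rangle$, where $\varphi\in\frac{2\pi}Q\mathbb Z\cap(-\pi,\pi]$.
4. Record the point of $[-1,1]$ nearest to $\varphi$.

The pointer controls only the strength of one local term.

### Theoretical Guarantee

**Theorem 1 (Error suppression without a gap).** Let $0<\kappa\le1/4$ and $0<\delta^2\le1/2-\kappa$. For every oracle supplying $(\delta,\eta)$-guides at range $R$, Algorithm 1 satisfies

$$
\mathrm{Err}\le\frac C{\kappa^2}\left[\sqrt{\beta\Big(\eta+\frac{\delta^2}R\Big)}+e^{-cR}\right]+2e^{-r\kappa^2/2}. \tag{3}
$$

The constants $C,c>0$ depend only on $D,k,\mu,J,r_0$.

For fixed $\beta$ and $\kappa$, and $\eta$ at most a small multiple of $\epsilon^2$, error $\epsilon$ is therefore reached with

$$
\text{range }O\!\Big(\frac{\delta^2}{\epsilon^2}+\log\frac1\epsilon\Big)\qquad\text{and}\qquad O\!\Big(\frac1{\delta^2}\log\frac1\epsilon\Big)\text{ copies}.
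$$

For example, a guiding state of fidelity $0.51$ yields any desired accuracy, at a cost polynomial in $1/\epsilon$ and independent of $n$. For finite-range interactions, the evolution of each copy compiles into a geometrically local circuit of depth $R\,\mathrm{polylog}(R/\delta)$ [20].

The next theorem shows that the dependence on both $\delta$ and $R$ is optimal.

**Theorem 2 (Optimality).** There is an absolute constant $c_0>0$ with the following property. For every $R\ge1$ and $0<\delta\le1$, there are a random Hamiltonian (1) on a chain and an oracle such that every predictor of range $R$ has

$$
\mathrm{Err}\ge c_0\,\frac{\delta}{\sqrt R}.
$$

Here $O$ is a single Pauli operator and $x$ is uniform on $[-1/2,1/2]$, independently of $H_0$. The Hamiltonian has fields of strength at most $1$ and two-body terms of strength at most $2^{1-\mathrm{distance}}$. The oracle supplies pure states with global fidelity at least $1-\delta^2$.

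Thus, in the class (1) with constants admitting this example, with $\beta=1$, $\eta=0$ and fixed $\kappa$, the best error that range $R$ can guarantee is $\Theta(\delta/\sqrt R)$ once $R\ge C\log(1/\delta)$.

Three features of the setting are each necessary.

**Proposition 1.** For each of the following situations there is an example, with pure guides of global fidelity at least $1-\delta^2$, in which the stated bound holds.

- **(a)** If the predictor sees only the guiding state, then $\mathrm{Err}\ge\delta/12$.
- **(b)** If $x$ is fixed, then predictors of any given range have $\mathrm{Err}\ge\delta/44$.
- **(c)** If $\delta^2=1/2$, then predictors of any given range have $\mathrm{Err}\ge1$.

Part (a) applies to the model $\mathrm{Tr}[OU(\boldsymbol\theta)\rho_0U(\boldsymbol\theta)^\dagger]$ of [3], at every depth. In the worst case, training that model gains only a constant factor over measuring the guide directly.

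Part (c) shows that small overlaps require global information. For that regime, let $H_0$ be any finite-dimensional Hamiltonian with a known norm bound, and keep the assumption on $x$. An algorithm knows $O$ and $x$. It may freely use a unitary that prepares the guide, its inverse, and any other known gates. It accesses $H(x)$ through controlled forward and backward evolutions, and its cost is their total duration.

**Theorem 3 (Arbitrary overlap).** Let $0<F\le1/2$ and $0<\epsilon\le1/40$, and suppose that $\mathrm{Tr}[P_0\rho_0]\ge F$. Total evolution time

$$
\tilde O\!\left(\frac{\beta}{\sqrt F\,\epsilon^2}\right)
$$

suffices for $\mathrm{Err}\le\epsilon$. For $\beta=1$, every algorithm with this guarantee needs total time at least $1/(200\sqrt F\epsilon^2)$.

### Application to Random Heisenberg Models

The experiments of [3] use the two-dimensional model

$$
H=\sum_{\langle ij\rangle}x_{ij}(X_iX_j+Y_iY_j+Z_iZ_j),
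$$

with independent couplings uniform on $[0,2]$. The bond correlation $O=(X_iX_j+Y_iY_j+Z_iZ_j)/3$ has a coefficient uniform on $[0,6]$, so $\beta=1/6$. Theorem 1 gives every bond correlation with mean error $O(\delta/\sqrt R+e^{-cR})$, on lattices of any size. The same holds for averages of bond correlations. No information about the phase or spectrum of the model is used.

## Discussion

For typical couplings, a local circuit can correct an imperfect guiding state to arbitrary accuracy. The circuit must depend on the nearby couplings, and the range required for error $\epsilon$ scales as $\delta^2/\epsilon^2$. An explicit circuit attains this rate, so no labels or optimization are needed. One predictor serves every distribution with the same density bound.

The result also bears on the question in [3] of where a quantum advantage could lie. The output distribution of Algorithm 1 is determined by $H_R$ and one marginal of the guide. Given that marginal, it can be computed classically in time $e^{O(R^D)}\mathrm{poly}(1/\delta)$. At fixed accuracy, in the setting of Theorem 1, any advantage that grows with $n$ must therefore come from obtaining the marginal of the guide.

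The results have limits. They concern observables with a random coefficient, and linear combinations of such observables. The error is averaged over that coefficient, as Proposition 1(b) requires. The example in Theorem 2 uses exponentially decaying interactions, and we do not know whether strictly finite range permits a faster rate. We have not optimized the dependence on $\kappa$.

## Methods

### Notations

For Hermitian operators, $\pm B\le A$ means that $A-B$ and $A+B$ are positive semidefinite. We write $\langle A\rangle_\psi=\langle\psi|A|\psi\rangle$. Fidelity is the squared overlap. Upper bounds are proved for fixed $H_0$ and then averaged.

### Standard Results

*Locality.* The Lieb–Robinson bound [21] and Duhamel's formula give constants $v,C,c>0$, depending only on $D,k,\mu,J,r_0$, with the following property. For $H=H(x)$, $|u|\le J$ and $|t|\le R/v$,

$$
\big\|e^{it(H+uO)}Oe^{-it(H+uO)}-e^{it(H_R+uO)}Oe^{-it(H_R+uO)}\big\|\le\epsilon_R:=Ce^{-cR}. \tag{4}
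$$

*Energy estimation.* In the setting of Theorem 3, the ground energy can be estimated to accuracy $\eta$ with probability $0.99$ in time $\tilde O(F^{-1/2}\eta^{-1})$, with no gap assumption [10]. Coherent phase estimation with accuracy $\eta$ and failure probability $\zeta$ takes time $O(\eta^{-1}\log(1/\zeta))$. A marked branch of weight $\Omega(F)$ can be extracted with probability $0.99$ by $O(F^{-1/2})$ rounds of amplitude amplification [22].

*Perturbation theory.* Suppose a smooth Hermitian family $K_\theta$ has a simple lowest eigenvalue, a gap at least $\Gamma$, and $\|\partial_\theta K_\theta\|\le a$. Its ground states then satisfy

$$
d_{\mathrm{Tr}}(\psi_\theta,\psi_{\theta'})\le a|\theta-\theta'|/\Gamma. \tag{5}
$$

### Concavity in Place of a Gap

Define $G=H(x)-E(x)$ and

$$
d_\lambda(x)=\frac{2E(x)-E(x+\lambda)-E(x-\lambda)}\lambda .
$$

**Lemma 1.** For every $\lambda>0$,

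$$
\pm\big(O-y(x)\big)\le\frac G\lambda+d_\lambda(x),\qquad\text{and}\qquad\mathbb E\,d_\lambda(x)\le2\beta\lambda.
$$

The first inequality says that changing the value of $O$ costs energy. The pointer is coupled so weakly that energy conservation keeps this value near $y(x)$ throughout the measurement. The state itself may move far from the ground state.

**Lemma 2.** Suppose the $b$ copies in one round of Algorithm 1 are in a state supported on the range of $P_\eta^{\otimes b}$. The recorded value $\hat y_1$ satisfies, for all $t>0$,

$$
\Pr\big[|\hat y_1-y(x)|>t\big]\le\frac{2\pi w(x)}t,\qquad w(x)=3d_\lambda(x)+\frac{3\eta}\lambda+\frac2Q+\epsilon_R.
$$

The batch size $b$ is chosen so that more than half of the weight of a batch lies in this subspace. The median then removes the rest, which gives Theorem 1.

### Construction for the Lower Bound

We need a distant coupling that changes a local expectation while changing the ground state very little. The following chain, which we call a wire, provides one.

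**Lemma 3.** Let $\ell\ge2$ be even and $\gamma=10^{-5}/\ell$. There are nearest-neighbor Hamiltonians $W_\theta$, $\theta\in[0,\pi]$, on $2\ell+1$ qubits, with terms of norm at most $1$, such that:

1. Only a field on the last qubit depends on $\theta$, and $\|\partial_\theta W_\theta\|\le3\gamma$.
2. $W_\theta$ has a unique ground state $\xi_\theta$ and a gap at least $\gamma$.
3. The Pauli operator $Z_{\mathrm w}$ on the first qubit commutes with every term except one bond, of norm $\ell^{-1/2}$, with which it anticommutes.
4. The values $m_\theta=\langle Z_{\mathrm w}\rangle_{\xi_\theta}$ satisfy $m_0-m_\pi\ge1/2$.

A random field of order one on the first qubit would destroy this sensitivity. We therefore add a small register whose ground state records $x$ to precision about $\ell^{-1/2}$ and cancels its effect on the wire. The sensitivity then survives for a constant fraction of all $x$, at strength about $\ell^{-1/2}$.

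## References

1. H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert and J. Preskill, Science 377, eabk3333 (2022).
2. L. Lewis et al., *Improved machine learning algorithm for predicting ground state properties*, arXiv:2301.13169.
3. T. Nguyen and M. Kieferová, *Theoretical guarantees of variational quantum algorithm with guiding states*, arXiv:2510.06764.
4. L. Lin and Y. Tong, Quantum 4, 372 (2020).
5. R. Zhang, G. Wang and P. Johnson, Quantum 6, 761 (2022).
6. D. Patel, S. T. Flammia and R. García-Patrón, *Near-optimal ground-state preparation without controlled Hamiltonian evolutions*, arXiv:2610.00520.
7. C.-F. Chen and R. King, *Catalytic tomography of ground states*, arXiv:2512.10247.
8. K. Wada and N. Yoshioka, *Copy-scarce learning of ground states*, arXiv:2609.38513.
9. Y. Zhang, Y. Wu and X. Yuan, *A dequantized algorithm for the guided local Hamiltonian problem*, arXiv:2411.16163.
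10. N. S. Mande and R. de Wolf, *Tight bounds for quantum phase estimation and related problems*, arXiv:2305.04908.
11. R. D. Somma and R. de Wolf, *Optimal lower bound for ground-state energy estimation with a guiding state*, arXiv:2608.24493.
12. Z. Ding and L. Lin, PRX Quantum 4, 020331 (2023).
13. D. A. Spielman and S.-H. Teng, J. ACM 51, 385 (2004).
14. Y. Aharonov and L. Vaidman, Phys. Lett. A 178, 38 (1993).
15. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).
16. J. E. Avron and A. Elgart, Commun. Math. Phys. 203, 445 (1999).
17. M. Aizenman and J. Wehr, Commun. Math. Phys. 130, 489 (1990).
18. S. Ghirlanda and F. Guerra, J. Phys. A 31, 9149 (1998).
19. L. Campos Venuti, S. M. Giampaolo, F. Illuminati and P. Zanardi, Phys. Rev. A 76, 052328 (2007).
20. J. Haah, M. B. Hastings, R. Kothari and G. H. Low, *Quantum algorithm for simulating real time evolution of lattice Hamiltonians*, FOCS 2018.
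21. M. B. Hastings and T. Koma, Commun. Math. Phys. 265, 781 (2006).
22. T. J. Yoder, G. H. Low and I. L. Chuang, Phys. Rev. Lett. 113, 210501 (2014).
23. E. Farhi and S. Gutmann, Phys. Rev. A 57, 2403 (1998).

# Supplementary Information

## Supplementary Note 1: Proof of Theorem 1

**Proof of Lemma 1.** The function $E$ is concave and $1$-Lipschitz on $\mathbb R$. Using a ground state at $x$ as a trial state gives $E(x+u)\le E(x)+uy$ for all $u$. Put $s(x)=[E(x+\lambda)-E(x)]/\lambda$. Then

$$
s(x)\le y\le s(x-\lambda),\qquad d_\lambda(x)=s(x-\lambda)-s(x)\ge0.
$$

The inequalities $H(x)\pm\lambda O\ge E(x\pm\lambda)$ now give

$$
G/\lambda+O\ge s(x)\ge y-d_\lambda,\qquad G/\lambda-O\ge-s(x-\lambda)\ge-y-d_\lambda.
$$

This is the first claim. Since $|s|\le1$, for every $a>0$ we have

$$
\int_{-a}^ad_\lambda(x)\,dx=\int_{-a-\lambda}^{-a}s(x)\,dx-\int_{a-\lambda}^as(x)\,dx\le2\lambda.
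$$

The density bound gives the second claim. ∎

**Proof of Lemma 2.** It suffices to consider a unit vector $\Psi$ in the range of $P_\eta^{\otimes b}$.

*Step 1: evolution under the full Hamiltonian.* With subscripts labeling the copies, set

$$
A=\frac1b\sum_{i=1}^b\Big(\frac{G_i}\lambda+d_\lambda\Big),\qquad B=\frac1b\sum_{i=1}^b(O_i-y),\qquad\Theta=b\lambda T.
$$

Lemma 1 gives $\pm B\le A$. Also $\langle A\rangle_\Psi\le d_\lambda+\eta/\lambda$. Every pointer value has $0\le p\le\Theta/2$, so $L_p=\Theta A+pB$ satisfies

$$
\tfrac12\Theta A\le L_p\le\tfrac32\Theta A.
$$

Let $\Psi_p(s)=e^{-isL_p}\Psi$. Conservation of $\langle L_p\rangle$ yields, for all $s$,

$$
\langle A\rangle_{\Psi_p(s)}\le3\langle A\rangle_\Psi\le3(d_\lambda+\eta/\lambda). \tag{S1}
$$

For any vectors $\phi,\phi'$, polarization gives

$$
4\,\mathrm{Re}\langle\phi'|B|\phi\rangle=\langle B\rangle_{\phi+\phi'}-\langle B\rangle_{\phi-\phi'}\le2\langle A\rangle_\phi+2\langle A\rangle_{\phi'}.
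$$

Adjusting the phase of $\phi$ gives the same bound for $4|\langle\phi'|B|\phi\rangle|$. We apply this and (S1) to

$$
\frac d{ds}\langle\Psi_{p'}(s)|\Psi_p(s)\rangle=-i(p-p')\langle\Psi_{p'}(s)|B|\Psi_p(s)\rangle.
$$

Integrating from $0$ to $1$ gives

$$
\big|\langle\Psi_{p'}(1)|\Psi_p(1)\rangle-1\big|\le3(d_\lambda+\eta/\lambda)\,|p-p'|. \tag{S2}
$$

Up to a phase independent of $p$, we have $\Psi_p(1)=e^{ipy}\big(e^{-iT(H+u_pO)}\big)^{\otimes b}\Psi$.

*Step 2: restriction to the ball.* Rounds are run only when $\lambda<1/\beta$. Since $x$ lies in $[-J,J]$, we have $1/\beta\le2J$. Hence $u_p\le\lambda/2\le J$, and (4) applies.

The unitary $e^{iT(H+u'O)}e^{-iT(H+uO)}$ is the time-ordered exponential generated on $[0,T]$ by $(u-u')e^{it(H+u'O)}Oe^{-it(H+u'O)}$. Replacing $H$ by $H_R$ changes it by at most $|u-u'|T\epsilon_R$ in norm. For $u=u_p$ and $u'=u_{p'}$, its $b$-th tensor power changes by at most $|p-p'|\epsilon_R$.

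Put $\Phi_p=\big(e^{-iT(H_R+u_pO)}\big)^{\otimes b}\Psi$. Together with (S2), this gives

$$
\big|e^{i(p-p')y}\langle\Phi_{p'}|\Phi_p\rangle-1\big|\le(w-2/Q)\,|p-p'|. \tag{S3}
$$

*Step 3: the pointer measurement.* The state before measurement is $Q^{-1/2}\sum_p|p\rangle|\Phi_p\rangle$. The cyclic shift $|p\rangle\mapsto|p+1\bmod Q\rangle$ has eigenvalue $e^{i\varphi}$ on the basis vector labeled $\varphi$. For integers $0\le j\le Q$, therefore,

$$
\mathbb E\,e^{ij(\varphi-y)}=\frac1Q\sum_pe^{-ijy}\langle\Phi_{p+j\bmod Q}|\Phi_p\rangle.
$$

Inequality (S3) applies to the terms with $p+j<Q$. Each of the other $j$ terms is within $2$ of $1$. Let $\vartheta\in[0,\pi]$ be the distance between $\varphi$ and $y$ on the circle. We obtain

$$
\mathbb E[1-\cos j\vartheta]\le jw. \tag{S4}
$$

This also holds for $j>Q$, because then $jw>2$.

Take $M=\lceil2\pi/t\rceil$. On the event $\vartheta>t$,

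$$
\frac1M\sum_{j=0}^{M-1}\cos j\vartheta\le\frac1{M\sin(\vartheta/2)}\le\frac\pi{M\vartheta}\le\frac12.
$$

Averaging (S4) over $0\le j<M$ gives $\Pr[\vartheta>t]\le(M-1)w\le2\pi w/t$.

Finally, $|\hat y_1-y|\le\vartheta$. This is clear when $|\varphi-y|\le\pi$. Otherwise $\vartheta\ge\pi-1>2\ge|\hat y_1-y|$. ∎

**Proof of Theorem 1.** The definition of $b$ gives $b\delta^2\le1/2-\kappa$ and $1/b\le8\delta^2$. In particular,

$$
\beta\lambda\le\sqrt{\beta(\eta+8v\delta^2/R)}. \tag{S5}
$$

If $\beta\lambda\ge1$, the output $0$ has error at most $\beta\lambda$, and (3) follows. Assume now that $\beta\lambda<1$.

Fix an instance and let $t=32\pi w(x)/\kappa^2$. Let $\mathcal M$ be the POVM element, on $b$ copies, for the event $|\hat y_1-y|>t$. Write $P=P_\eta^{\otimes b}$. Lemma 2 gives $\|\mathcal M^{1/2}P\|\le\kappa/4$.

Since $\mathcal M$ acts only on the balls, we may replace $\rho_0$ by the state $\sigma$ of Definition 1. The state $\Sigma=\sigma^{\otimes b}$ has $\mathrm{Tr}[(1-P)\Sigma]\le b\delta^2\le1/2-\kappa$. By the triangle inequality for the Hilbert–Schmidt norm,

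$$
\sqrt{\mathrm{Tr}[\mathcal M\Sigma]}\le\|\mathcal M^{1/2}P\Sigma^{1/2}\|_2+\|(1-P)\Sigma^{1/2}\|_2\le\frac\kappa4+\sqrt{\frac12-\kappa}.
$$

Squaring gives $\mathrm{Tr}[\mathcal M\Sigma]\le1/2-\kappa/2$. The rounds are independent. By Hoeffding's inequality, the median is within $t$ of $y$ except with probability $e^{-r\kappa^2/2}$. The mean error on this instance is thus at most

$$
\frac{32\pi}{\kappa^2}\,w(x)+2e^{-r\kappa^2/2}. \tag{S6}
$$

We have $Q\ge b\lambda T/4$. Lemma 1 and the choice of $\lambda$ give

$$
\mathbb E\,w(x)\le6\beta\lambda+\frac{3\eta+8/(bT)}\lambda+\epsilon_R\le14\beta\lambda+\epsilon_R. \tag{S7}
$$

Combining (S5)–(S7) proves (3). ∎

Locality entered only in Step 2. If the algorithm evolves under the full Hamiltonian and $\mathrm{Tr}[P_\eta\rho_0]\ge1-\delta^2$, then (S6) and (S7) hold with $\epsilon_R=0$ for arbitrary $H_0$ and $T$.

## Supplementary Note 2: Proof of Lemma 3

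Label the qubits $0,\dots,2\ell$, so that $Z_{\mathrm w}=Z_0$. Put $g=\ell^{-1/2}$ and

$$
W=\frac12\sum_{j=0}^{2\ell-1}t_j(X_jX_{j+1}+Y_jY_{j+1}),
$$

where $t_0=t_{2\ell-1}=g$ and all other $t_j$ equal $1$. A Jordan–Wigner transformation starting from the last qubit gives

$$
W=\sum_jt_j(c_j^\dagger c_{j+1}+\mathrm{h.c.}),\qquad Z_j=1-2c_j^\dagger c_j,\qquad X_{2\ell}=c_{2\ell}+c_{2\ell}^\dagger.
$$

*The spectrum of $W$.* Hopping connects even sites to odd sites. The nonzero one-particle energies are therefore plus and minus the nonzero singular values of the map

$$
(\mathsf Bz)_i=t_{2i}z_i+t_{2i+1}z_{i+1},\qquad0\le i<\ell,
$$

where $z_i$ is the amplitude on site $2i$. Its kernel is spanned by the vector $\phi$ with $\phi_0=\phi_\ell=1$ and $\phi_i=(-1)^ig$ otherwise. Thus $\mathsf B$ has rank $\ell$, and there is exactly one zero mode. Set $\nu=1/\|\phi\|$, so that $1/3\le\nu^2\le1/2$.

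For a real vector $z$, write $z_i=\phi_i\alpha_i$ and $\omega=\max_i\alpha_i-\min_i\alpha_i$. By Cauchy–Schwarz,

$$
\|\mathsf Bz\|^2=g^2\sum_i(\alpha_i-\alpha_{i+1})^2\ge\omega^2/\ell^2.
$$

If $z\perp\phi$, then $\sum_i\phi_i^2\alpha_i=0$. Hence $|\alpha_i|\le\omega$ for all $i$, and $\|z\|^2\le3\omega^2$. All nonzero one-particle energies thus have magnitude at least $1/(2\ell)$. It follows that $W$ has a two-dimensional ground space, with a gap at least $1/(2\ell)$ above it.

*The end qubits.* Let $\Pi$ project onto this space, and let $f$ annihilate the zero mode. On the range of $\Pi$, the operators $\bar Z=1-2f^\dagger f$ and $\bar X=f+f^\dagger$ act as Pauli matrices. At either end site the zero mode has weight $\nu^2$. By the even–odd symmetry, the filled negative-energy modes carry half of the remaining weight. Therefore

$$
\Pi Z_0\Pi=\Pi Z_{2\ell}\Pi=\nu^2\bar Z,\qquad\Pi X_{2\ell}\Pi=\nu\bar X.
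$$

Define

$$
W_\theta=W-\gamma V_\theta,\qquad V_\theta=\nu^{-2}\cos\theta\,Z_{2\ell}+\nu^{-1}\sin\theta\,X_{2\ell}.
$$

Both $V_\theta$ and its derivative have norm at most $3$. Properties 1 and 3 follow.

*The ground state of $W_\theta$.* Let $\chi_\theta$ be the $+1$ eigenvector of $\Pi V_\theta\Pi=\cos\theta\,\bar Z+\sin\theta\,\bar X$. Measure energies from the ground energy of $W$.

Consider a vector whose components in $\Pi$ and $1-\Pi$ have norms $s$ and $s'$. The off-diagonal blocks of $\gamma V_\theta$ contribute at most

$$
6\gamma ss'\le\frac{s'^2}{4\ell}+36\ell\gamma^2s^2
$$

in absolute value. Since $36\ell\gamma\le10^{-3}$ and $1/(4\ell)-3\gamma\ge\gamma$, we obtain

$$
W_\theta\ge-1.001\,\gamma+2\gamma\big(1-|\chi_\theta\rangle\langle\chi_\theta|\big).
$$

On the other hand, $\langle W_\theta\rangle_{\chi_\theta}=-\gamma$. The min–max principle gives property 2. The same two bounds give $1-|\langle\chi_\theta|\xi_\theta\rangle|^2\le5\cdot10^{-4}$. Hence $|m_\theta-\nu^2\cos\theta|\le0.05$, and $m_0-m_\pi\ge2/3-0.1\ge1/2$. ∎

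## Supplementary Note 3: Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.**

*The Hamiltonian.* Let $\ell$ be the smallest even integer with $\ell\ge\max\{R,2500\}$, and take $\gamma$ from Lemma 3. Choose an integer $n_0$ such that $h=2^{-n_0-2}$ satisfies

$$
\gamma/1600<h^2\le\gamma/400.
$$

Place a probe qubit at the origin, with Pauli operators $X_{\mathrm p}$ and $O=Z_{\mathrm p}$. Place the wire on sites $1,\dots,2\ell+1$, and a register on sites $-1,\dots,-n_0$. Define

$$
\hat q=\sum_{i=1}^{n_0}2^{-i}Z_{-i},\qquad\hat s=\hat q+hZ_{\mathrm w},
$$

$$
H_\theta(x)=X_{\mathrm p}+(x+\hat s)Z_{\mathrm p}+\hat s^2+W_\theta.
$$

Up to an additive constant, this has the interaction strengths stated in the theorem. The only term that depends on $\theta$ lies outside $B_R$.

The operator $\hat q$ is conserved. On the register, its eigenvalues $q$ are simple and equal the odd multiples of $2^{-n_0}$ in $(-1,1)$. Their spacing is $8h$. In the estimates below we subtract from $W_\theta$ its ground energy. This affects neither the ground states nor $y_\theta(x)=E_\theta'(x)$.

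*Windows of couplings.* The matrix $X+uZ$ has ground energy $e(u)=-\sqrt{1+u^2}$ and a gap at least $2$. It has a real normalized ground vector $\omega(u)$ with $\|\omega'(u)\|\le1/2$. Note that $e''(u)=-(1+u^2)^{-3/2}$. The function

$$
U_x(s)=e(x+s)+s^2
$$

therefore satisfies $1\le U_x''\le2$.

For each register value with $|q|\le1/4$, set

$$
x_q=\frac{2q}{\sqrt{1-4q^2}}-q,\qquad I_q=[x_q-h,\,x_q+h].
$$

Then $U'_{x_q}(q)=0$, $|x_q|<1/3$ and $dx_q/dq\ge1$. There are $1/(16h)$ windows $I_q$. They are disjoint and lie in $[-1/2,1/2]$. Call their union $I$.

For $x\in I_q$ we have $|U_x'(q)|\le h$. Hence, for all real $t$,

$$
\tfrac12t^2-h|t|\le U_x(q+t)-U_x(q)\le t^2+h|t|. \tag{S8}
$$

*Eliminating the probe.* Let $\mathcal V$ be the isometry that attaches the probe in the state $\omega(x+s)$ on each eigenspace $\hat s=s$ of the register and wire. The gap of the probe gives

$$
H_\theta(x)\ge U_x(\hat s)+W_\theta+2(1-\mathcal V\mathcal V^\dagger). \tag{S9}
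$$

Compression by $\mathcal V$ changes only the first bond of the wire. It multiplies that bond by $\langle\omega(x+q+h)|\omega(x+q-h)\rangle$, which lies in $[1-h^2/2,1]$. Therefore

$$
\big\|\mathcal V^\dagger H_\theta(x)\mathcal V-U_x(\hat s)-W_\theta\big\|\le\frac{h^2}{2\sqrt\ell}\le\frac{h^2}{100}. \tag{S10}
$$

*The ground state varies slowly with $\theta$.* Fix $x\in I_q$. By (S8) and (S10), the sector $\hat q=q$ contains a state of energy at most $U_x(q)+3h^2$. Every other sector has $|\hat s-q|\ge7h$. By (S8) and (S9), its energy is at least $U_x(q)+17h^2$. The ground state thus lies in the sector $q$ for every $\theta$.

In that sector, $\mathcal V\mathcal V^\dagger$ is within $h/2$ in norm of the projector $P_\omega$ onto the probe state $\omega(x+q)$. Let $P_\xi$ project onto the wire state $\xi_\theta$. Since $\gamma\le2$, (S8) and (S9) imply

$$
H_\theta(x)\ge U_x(q)-\frac{h^2}2-\frac{\gamma h}2+\gamma\big[(1-P_\xi)+(1-P_\omega)\big].
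$$

The second eigenvalue of the bracket is $1$. The gap within the sector is therefore at least $\gamma-\gamma h/2-7h^2/2\ge\gamma/2$. Applying (5) within the sector, the ground states satisfy

$$
d_{\mathrm{Tr}}\big(\psi_\theta(x),\psi_{\theta'}(x)\big)\le6|\theta-\theta'|\qquad(x\in I). \tag{S11}
$$

*The target depends on $\theta$.* In the sector $q$, write

$$
U_x(\hat s)=a_0(x)+a_1(x)Z_{\mathrm w},\qquad a_1(x)=\tfrac12\big[U_x(q+h)-U_x(q-h)\big].
$$

By (S8), $|a_1|\le2h^2$ on $I_q$. A pure wire state at trace distance $t$ from $\xi_\theta$ has

$$
\langle W_\theta+a_1Z_{\mathrm w}\rangle\ge\gamma t^2+a_1m_\theta-2|a_1|t\ge a_1m_\theta-\frac{a_1^2}\gamma\ge a_1m_\theta-\frac{h^2}{100}.
$$

With (S9), this bounds the ground energy from below. The trial state $\mathcal V(|q\rangle\otimes\xi_\theta)$ and (S10) bound it from above. Thus

$$
\big|E_\theta(x)-a_0(x)-a_1(x)m_\theta\big|\le\frac{h^2}{100}\qquad(x\in I_q). \tag{S12}
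$$

On $I_q$ we have $a_1'(x)=h\,e''(u)$ for some $|u|\le1$, so $a_1'\le-h/3$. Hence $a_1$ changes by at least $2h^2/3$ across the window. Applying (S12) at both endpoints, for $\theta=0$ and $\theta=\pi$, gives

$$
\Big|\int_{I_q}(y_0-y_\pi)\,dx\Big|\ge\frac12\cdot\frac{2h^2}3-\frac{4h^2}{100}\ge\frac{h^2}4.
$$

Summing over the windows gives $\int_I|y_0-y_\pi|\,dx\ge h/64$.

*Two indistinguishable instances.* Divide $[0,\pi]$ into $\lceil6\pi/\delta\rceil\le20/\delta$ equal steps. By the triangle inequality, the endpoints $\theta,\theta'$ of some step satisfy

$$
\int_I|y_\theta-y_{\theta'}|\,dx\ge\frac{h\delta}{1280}.
$$

Choose between $\theta$ and $\theta'$ with equal probability, independently of $x$. For $x\in I$, the oracle supplies $\psi_\theta(x)$ in both cases. By (S11), its fidelity is at least $1-\delta^2$. For $x\notin I$, the oracle supplies an exact ground state.

For $x\in I$, a predictor of range $R$ has the same output distribution in both cases. Since $|\hat y-y_\theta|+|\hat y-y_{\theta'}|\ge|y_\theta-y_{\theta'}|$, we get $\mathrm{Err}\ge h\delta/2560$. Finally, $h>\sqrt\gamma/40$ and $\ell\le2500R$, so $h$ is at least an absolute constant times $R^{-1/2}$. ∎

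**Proof of Proposition 1.**

(a) Take $H(x)=X+xZ$ and $O=Z$, with $x$ uniform on $[-1/2,1/2]$. Divide this interval into $\lceil1/\delta\rceil$ equal cells, whose length lies in $[\delta/2,\delta]$. The oracle supplies the ground state at the center of the cell containing $x$, which is within distance $\delta/4$ of the true one. The output distribution is constant on each cell, while $y'(x)=e''(x)\le-0.7$. The mean error is at least $0.7\cdot\frac14\cdot\frac\delta2\ge\delta/12$.

(b) Take a wire with $\ell\ge R$, $O=Z_{\mathrm w}$ at the origin, and $x=0$. By (5), $d_{\mathrm{Tr}}(\xi_\theta,\xi_{\theta'})\le3|\theta-\theta'|$. Among $\lceil3\pi/\delta\rceil\le11/\delta$ equal steps in $[0,\pi]$, one has $|m_\theta-m_{\theta'}|\ge\delta/22$. Choose its endpoints with equal probability, and supply $\xi_\theta$ for both.

(c) Take $H=-\sum_{i=0}^{N-1}Z_iZ_{i+1}\pm Z_N+xZ_0$, with $N>R$, a uniformly random sign, and $x$ uniform on $[-1/2,1/2]$. The ground state is $|1\cdots1\rangle$ or $|0\cdots0\rangle$ according to the sign, so $y=\mp1$. Supply the equal superposition of these two states in both cases. ∎

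## Supplementary Note 4: Proof of Theorem 3

**Upper bound.** Set $\eta=c_1\epsilon^2/\beta$, for a small absolute constant $c_1$. First obtain an estimate $\tilde E$ that is within $\eta/4$ of $E(x)$ with probability $0.99$. Then apply coherent phase estimation to the guide, with accuracy $\eta/4$ and failure probability $F/100$. Mark the estimates that are at most $\tilde E+\eta/2$.

Suppose $\tilde E$ is accurate. The marked branch then has weight at least $0.99F$. Its part with true energy above $E(x)+\eta$ has weight at most $F/100$. Amplitude amplification extracts the marked branch with probability $0.99$. Including all failure events, this procedure prepares a state $\rho_1$ with $\mathrm{Tr}[P_\eta\rho_1]\ge0.9$, in time $\tilde O(F^{-1/2}\eta^{-1})$.

Run Algorithm 1 on independently prepared copies of $\rho_1$, using the full Hamiltonian. Take $\delta=1/2$, $\kappa=1/4$, $T=1/\eta$ and $r=O(\log(1/\epsilon))$. A Trotter product implements each round to arbitrary accuracy with evolution time $T$ under $H(x)$. By (S6) and (S7), the error is at most $O(\sqrt{\beta\eta})+2e^{-r/32}$, which is at most $\epsilon$ for suitable constants. The total time is $\tilde O(\beta F^{-1/2}\epsilon^{-2})$.

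**Lower bound.** We use the hybrid argument for continuous-time search [23]. Let $h=5\epsilon$ and $M=\lfloor1/F\rfloor-1$, so that $M\ge1/(3F)$. Take basis states $|q,z\rangle$ with $q\in2h\mathbb Z\cap[-3/4,3/4]$ and $z\in\{0,\dots,M\}$. Let $\hat q$ be the diagonal operator with value $q$, and let $\Pi_j$ project onto $z=j$. Define

$$
O=\hat q+h(1-\Pi_0),\qquad H^{(0)}(x)=\tfrac12O^2+xO+h^2(1-\Pi_0),
$$

and $H^{(j)}(x)=H^{(0)}(x)-2h^2\Pi_j$ for $1\le j\le M$. Let $x$ be uniform on $[-1/2,1/2]$.

In each sector $z$, the minimum of $\frac12(O+x)^2$ lies in $[0,h^2/2]$. The ground state of $H^{(j)}$ therefore has $z=j$. Its value $y^{(j)}$ is an even multiple of $h$ for $j=0$ and an odd multiple otherwise. For almost every $x$, we thus have $|y^{(j)}-y^{(0)}|\ge h$ for all $j\ge1$.

For all $M+1$ instances use the same preparation unitary, which produces the equal superposition of their ground states. This guide has fidelity $1/(M+1)\ge F$ with each of them.

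Purify an algorithm of total evolution time $\tau$, and let $\Psi_j(t)$ be its state on instance $j$. Duhamel's formula and Cauchy–Schwarz give

$$
\frac1M\sum_{j=1}^M\|\Psi_j(\tau)-\Psi_0(\tau)\|\le\frac{2h^2}M\int_0^\tau\sum_{j=1}^M\|\Pi_j\Psi_0(t)\|\,dt\le\frac{2h^2\tau}{\sqrt M}.
$$

If $\tau\le\sqrt M/(4h^2)$, the total variation distance between the outputs on instances $0$ and $j$ is at most $1/2$ on average over $j$. When two targets are at least $h$ apart and the outputs are at total variation distance $t$, the two mean errors sum to at least $h(1-t)$. Averaging over $j$ and $x$, some instance has $\mathrm{Err}\ge h/4>\epsilon$. An algorithm with the stated guarantee therefore needs

$$
\tau>\frac{\sqrt M}{100\,\epsilon^2}\ge\frac1{200\sqrt F\,\epsilon^2}.\qquad ∎
$$
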